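\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\title{A short proof of convergence for passive discontinuous feedback loops
with bounded speed and continuous dissipation rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feedback loop of two passive systems cannot gain energy without external
inputs. For nonautonomous discontinuous loops, Guti\'errez-Oribio, Stefanou and
Plestan used an invariance-like principle to show that Filippov solutions
starting in a suitable sublevel set approach the zeros of the dissipation rate.
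That principle requires a continuous dissipation rate and a right-hand side that
is bounded uniformly in time. This paper gives a self-contained proof of their
theorem, in its local and global forms, under these two conditions. The
invariance-like principle is replaced by the integration of one linear function,
and neither Barb\u{a}lat's lemma nor uniform continuity of the dissipation rate
is used. The proof also yields an explicit energy estimate, which is an equality
for a unit mass under Coulomb friction. Two examples show that neither condition
can be deleted.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Passivity allows a feedback loop to be studied through the energy of its
components \cite{Willems}, \cite[Chapter 6]{Khalil}. The power exchanged inside
the loop cancels, so the stored energy decreases at least as fast as a
dissipation rate $W(x)\geq0$. One expects the state to approach the set where
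$W$ vanishes. For systems with Coulomb friction and time-varying coefficients,
this has to be proved without continuity or time invariance of the right-hand
side (RHS).

Guti\'errez-Oribio, Stefanou and Plestan \cite[Section 3]{GSP} state such a
result as their main theorem and apply it to the control of a seismic fault.
Their proof adds the two passivity inequalities and then cites an invariance-like
principle \cite{Finogenko,Kamalapurkar}, which supplies both boundedness and
convergence. That principle descends from theorems of Yoshizawa \cite{Yoshizawa}
and LaSalle \cite{LaSalle}.

Two elementary routes to such convergence results are standard. The first shows
that $W(x(t))$ is integrable and uniformly continuous and applies Barb\u{a}lat's
lemma \cite{Barbalat} (see \cite[Theorem 8.4]{Khalil}, and \cite{Fischer} for
Filippov solutions). The lemma is usually proved by contradiction; Farkas and
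Wegner \cite{FW} give a direct proof through a modulus of continuity. The second
route argues in the state space: infinitely many visits to a region where $W$ is
bounded away from zero would consume infinite energy (see \cite{LaSalle} and the
generalizations in \cite{Ryan,Desch,LR}).

The present proof avoids the auxiliary lemma, the modulus of continuity and the
counting of visits. It uses the Lipschitz envelope
$g(x)=\min_z\{W(z)+\norm{z-x}\}$. If the state moves with speed at most $M$, the
definition of $g$ places a triangle of height $g(x(t))$ and base $g(x(t))/M$
under the graph of the future dissipation rate. The area of this triangle is at
most the energy still to be lost, which tends to zero. As in the principle cited
in \cite{GSP}, $W$ is assumed continuous and the RHS bounded uniformly in time,
here only on balls.

Both ingredients are classical. The function $g$ is the Pasch--Hausdorff envelope
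\cite[Example 9.11]{RW}. Bounding a function by its integral and its derivative
is an old device \cite{Nagy}, which Tao \cite{Tao} used as a substitute for
Barb\u{a}lat's lemma. The works \cite{Tao,FW} are the closest to this one. The
contribution is the observation that passing to $g$ makes this device applicable
to every continuous $W$, with no approximation step.

Section \ref{sec:pre} fixes the notation and the assumptions. The theorem and its
proof are in Section \ref{sec:thm}. Section \ref{sec:ex} treats Coulomb friction
and the role of the assumptions, and Section \ref{sec:con} concludes. Appendix
\ref{app} discusses pointwise forms of the dissipation inequality.

\section{Preliminaries}
\label{sec:pre}

Let $\norm{\cdot}$ be the Euclidean norm, $B_r=\{x\in\R^n\mid\norm{x}\leq r\}$,
and $D\subset\R^n$ a domain containing the origin. Two systems $H_1$ and $H_2$,
dynamical or memoryless, have inputs $e_i$ and outputs $y_i$. Their negative
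feedback connection with zero external inputs is
\begin{equation}
  e_1=-y_2,\qquad e_2=y_1.
  \label{eq:loop}
\end{equation}
The joint state obeys
\begin{equation}
  \dot x=f(x,t),\qquad t\geq0,
  \label{eq:sys}
\end{equation}
where $f$ is Lebesgue measurable. This includes the piecewise continuous RHS of
\cite{GSP}.

\begin{defn}[\cite{Filippov}]
A Filippov solution of \eqref{eq:sys} is a locally absolutely continuous function
with $\dot x(t)\in K[f](x(t),t)$ for almost all $t$, where
\[
  K[f](x,t)=\bigcap_{\delta>0}\ \bigcap_{N\text{ null}}
  \overline{\mathrm{co}}\,f\big((x+B_\delta)\setminus N,\,t\big).
\]
\end{defn}

\begin{defn}
\label{def:passive}
The element $H_i$ is passive with storage function $V_i(x,t)$ and dissipation
rate $\varphi_i(x)\geq0$ if
\begin{equation}
  e_i^Ty_i\geq\dot V_i+\varphi_i(x)
  \label{eq:passive}
\end{equation}
at almost all times along every Filippov solution in $D$. Here $\dot V_i$ is the
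time derivative of $V_i(x(t),t)$.
\end{defn}

Write $V=V_1+V_2$, $W=\varphi_1+\varphi_2$ and $E=\{x\in D\mid W(x)=0\}$.

\begin{assum}
\label{A1}
For each ball $B_r\subset D$ there is $M>0$ such that $\norm{f(x,t)}\leq M$ for
almost all $(x,t)\in B_r\times\R_{\geq0}$.
\end{assum}

\begin{assum}
\label{A2}
The function $W$ is continuous on $D$.
\end{assum}

By Assumption \ref{A1} and Fubini's theorem, for almost all $t$ the function
$f(\cdot,t)$ maps almost all of $B_r$ into the closed convex set $B_M$. Hence a
Filippov solution that stays in the interior of $B_r$ has $\norm{\dot x}\leq M$
almost everywhere, so that
\begin{equation}
  \norm{x(t+s)-x(t)}\leq Ms,\qquad s\geq0.
  \label{eq:speed}
\end{equation}

\begin{rem}
The main theorem of \cite{GSP} does not list Assumptions \ref{A1} and \ref{A2}.
Both are hypotheses of the principle invoked in its proof \cite[Section 2]{GSP},
where a single bound $M$ is required on all of $D$. They must be read as part of
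that theorem, since it is false if either one is deleted (Sections \ref{sec:exA1}
and \ref{sec:exA2}).
\end{rem}

\section{Passivity Theorem for Nonautonomous Discontinuous Systems}
\label{sec:thm}

The following is the main theorem of \cite{GSP}. Boundedness of the solution need
not be assumed, and $W_1,W_2$ need not be positive definite.

\begin{thm}
\label{th:main}
Let $H_1$ and $H_2$ be passive and connected by \eqref{eq:loop}, and let
Assumptions \ref{A1} and \ref{A2} hold. Suppose that $V$ is locally Lipschitz on
$D\times\R_{\geq0}$ and satisfies there
\[
  0\leq W_1(x)\leq V(x,t)\leq W_2(x),
\]
with $W_1,W_2$ continuous. Fix $r>0$ with $B_r\subset D$, and
$\rho<\min_{\norm{x}=r}W_1(x)$. Then every Filippov solution of \eqref{eq:sys} on
$[t_0,\infty)$ with $x(t_0)\in B_r$ and $W_2(x(t_0))\leq\rho$ stays in the
interior of $B_r$, and
\[
  W(x(t))\to0,\qquad \dist(x(t),E)\to0\qquad\text{as }t\to\infty.
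\]
If $D=\R^n$ and $W_1$ is radially unbounded, then boundedness and both limits
hold for every $x(t_0)\in\R^n$.
\end{thm}

\begin{proof}
\emph{Boundedness.} While $x(t)\in D$, the energy $v(t)=V(x(t),t)$ is locally
absolutely continuous, because $V$ is locally Lipschitz. By \eqref{eq:loop},
$e_1^Ty_1+e_2^Ty_2=0$, so the inequalities \eqref{eq:passive} add up to
\begin{equation}
  \dot v(t)\leq-W(x(t))\leq0\quad\text{almost everywhere.}
  \label{eq:diss}
\end{equation}
At a first time $T\geq t_0$ with $\norm{x(T)}=r$ we would have
$W_1(x(T))\leq v(T)\leq v(t_0)\leq\rho$, which the choice of $\rho$ excludes.
Thus $x(t)$ stays in the interior of $B_r$, \eqref{eq:speed} holds, and $v(t)$
decreases to a limit $v_\infty\geq0$.

\emph{Convergence.} Define
\[
  g(x)=\min_{z\in B_r}\{W(z)+\norm{z-x}\}\geq0.
\]
Fix $t$ and put $a=g(x(t))$. Taking $z=x(t+s)$ and using \eqref{eq:speed} gives
$W(x(t+s))\geq a-Ms$ for all $s\geq0$. By \eqref{eq:diss},
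\begin{equation}
  v(t)-v_\infty\ \geq\ \int_0^{a/M}(a-Ms)\,ds\ =\ \frac{g(x(t))^2}{2M}.
  \label{eq:key}
\end{equation}
Hence $g(x(t))\to0$. The function $g$ is $1$-Lipschitz, being a minimum of
$1$-Lipschitz functions. It vanishes only on $E$, since $g(x)=0$ forces $z=x$ and
$W(z)=0$ at the minimizer. Therefore every limit point of $x(t)$ as $t\to\infty$
lies in $E$. As $B_r$ is compact, every continuous function that vanishes on $E$
tends to zero along the solution. This applies to $W$ and to $\dist(\cdot,E)$.

\emph{Global case.} Take $\rho=W_2(x(t_0))$, and take $r>\norm{x(t_0)}$ so large
that $\min_{\norm{x}=r}W_1(x)>\rho$.
\end{proof}

\begin{rem}
The boundedness step and the global case are the standard ones
\cite[Theorem 8.4]{Khalil}; the simplification concerns convergence. The route of
\cite{Khalil,Fischer} needs integrability of $W(x(t))$, the Heine--Cantor theorem
for $W$ on $B_r$, and a proof of Barb\u{a}lat's lemma, followed by a compactness
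argument to reach $E$. Here \eqref{eq:key} replaces the first three of these
steps. The state-space route needs a neighbourhood of a supposed limit point
outside $E$, a positive lower bound for $W$ on it, and a sequence of disjoint
visits of fixed duration. None of these choices is made here. All the proofs rest
on the same fact, namely that a state of bounded speed cannot leave a dissipative
region without losing energy.
\end{rem}

\begin{rem}
Working on $[t_0,\infty)$ excludes no maximal solution. A solution on a finite
interval $[t_0,T)$, with initial state as in Theorem \ref{th:main}, stays in
$\{x\in B_r\mid W_1(x)\leq\rho\}$ by the boundedness step. This is a compact
subset of the interior of $B_r$, and by \eqref{eq:speed} the solution has a limit
in it at $T$. It can then be continued, because a measurable, locally essentially
bounded RHS admits a local Filippov solution from every initial point
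\cite[\S7]{Filippov}.
\end{rem}

\begin{rem}
If $W$ is only lower semicontinuous, the minimum defining $g$ is still attained.
The proof then gives \eqref{eq:key} and $\dist(x(t),E)\to0$ without change.
Convergence under this weaker hypothesis is known from integral invariance
principles \cite{Ryan,Desch}.
\end{rem}

\section{Coulomb Friction and the Role of the Assumptions}
\label{sec:ex}

In the three examples below, $D$ is the whole space,
$V_1=W_1=W_2=\frac12\norm{x}^2$ and $\varphi_1=0$. The element $H_2$ is
memoryless, with $V_2=0$, and $W=\varphi_2$.

\subsection{Equality for Coulomb Friction}

Let $H_1$ be a unit mass with velocity $x\in\R$, that is, $\dot x=e_1$ and
$y_1=x$. Let $H_2$ be the friction law $y_2\in\sign(e_2)$, where
$\sign(0)=[-1,1]$, with $\varphi_2(x)=|x|$. Then $M=1$, and $g(x)=|x|$ on $B_r$
by the triangle inequality. The mass stops in finite time, so $v_\infty=0$. Both
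sides of \eqref{eq:key} equal $x(t)^2/2$, and the factor $1/2$ in \eqref{eq:key}
cannot be increased.

\subsection{Unbounded Speed}
\label{sec:exA1}

Choose a smooth $b:\R_{\geq0}\to[0,1]$ with $b(k)=1$ for all integers $k\geq1$
and $\int_0^\infty b^2\leq1$, for instance with a bump of width $2^{-k}$ at each
$k$. Set
\[
  c(t)=\Big(4-b(t)^2-2\int_0^tb(s)^2\,ds\Big)^{1/2}\in[1,2],\qquad
  \omega=\frac{\dot b+b}{c}.
\]
Let $H_1$ be
\[
  \dot x_1=\omega(t)x_2+e_1,\qquad \dot x_2=-\omega(t)x_1,\qquad y_1=x_1,
\]
so that $\dot V_1=e_1y_1$. Let $H_2$ be $y_2=e_2$, with $\varphi_2(x)=x_1^2$. All
hypotheses of the global statement hold except Assumption \ref{A1}. Since
$\dot b=\omega c-b$ and $c\dot c=-b(\dot b+b)=-\omega bc$, the bounded function
$x=[b,c]^T$ solves the closed loop. However, $W(x(k))=\dist(x(k),E)=1$ for all
$k\geq1$, so both limits fail.

\subsection{Discontinuous Dissipation Rate}
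\label{sec:exA2}

Let $H_1$ be $\dot x=e_1$, $y_1=x$, and define $H_2$ by
\[
  y_2=\begin{cases}e_2,&e_2\leq1,\\ e_2-1+\exp(-2t),&e_2>1,\end{cases}
  \qquad
  \varphi_2(x)=\begin{cases}x^2,&x\leq1,\\ x(x-1),&x>1.\end{cases}
\]
Then $e_2y_2\geq\varphi_2(x)$ everywhere and $|f(x,t)|\leq|x|$. The set
$K[f](1,t)=[-1,-\exp(-2t)]$ does not contain zero, whereas an absolutely
continuous function has zero derivative almost everywhere on a level set. Every
Filippov solution therefore spends a null set of times at $x=1$, and
\eqref{eq:passive} holds along it. All hypotheses of the global statement hold
except Assumption \ref{A2}. The solution $x(t)=1+\exp(-2t)$ does not approach
$E=\{0\}$.

\section{Conclusions}
\label{sec:con}

The passivity theorem of \cite{GSP} has been proved, locally and globally, under
the two conditions on which its original proof relies: a continuous dissipation
rate and a RHS bounded on balls uniformly in time. After the usual boundedness
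step, convergence follows from the single estimate \eqref{eq:key} and
compactness. The estimate has an optimal constant. It is a bound in terms of the
energy still to be lost, and it does not by itself give a rate of convergence in
time.

\appendix

\section{Pointwise Dissipation Inequalities}
\label{app}

Definition \ref{def:passive} reads $\dot V_i$ as a derivative along solutions.
The proof uses passivity only through \eqref{eq:diss}, in the interior of $B_r$.
The following standard observations show that, under Assumptions \ref{A1} and
\ref{A2}, the usual pointwise readings are covered as well.

Suppose first that $V$ is continuously differentiable and that
$\partial_tV+\partial_xV\,f\leq-W$ for almost all $(x,t)$. For almost all $t$,
this inequality and $\norm{f}\leq M$ hold almost everywhere in $B_r$. Fix such a
$t$, an interior point $x$, and $\varepsilon>0$. By continuity of $W$ and of the
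derivatives of $V$, the closed convex set
\[
  \{q\in\R^n\mid\partial_tV(x,t)+\partial_xV(x,t)\,q\leq-W(x)+\varepsilon\}
\]
contains $f(z,t)$ for almost all $z$ near $x$. It therefore contains $K[f](x,t)$.
Letting $\varepsilon\to0$ gives \eqref{eq:diss}.

Suppose next that $V$ is locally Lipschitz with Clarke gradient $\partial V$. As
in \cite{Kamalapurkar}, assume that for almost all $t$ and all $x$ one has
$\xi^T[q^T,1]^T\leq-W(x)$ whenever $\xi\in\partial V(x,t)$ and $q\in K[f](x,t)$.
At a time where $x$ and $v$ are differentiable, the Lipschitz property makes
$\dot v$ the directional derivative of $V$ along $[\dot x^T,1]^T$. This is at
most $\max_{\xi\in\partial V}\xi^T[\dot x^T,1]^T$
\cite[Proposition 2.1.2]{Clarke}, and \eqref{eq:diss} follows.

For nonsmooth $V$, an inequality at almost all points is not sufficient. With
$V=2|x_1|+|x_2|$ and $f=[-\sign(x_1),\sign(x_2)]^T$ one has $\partial_xV\,f=-1$
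off the axes, yet $x(t)=[0,t]^T$ is a Filippov solution along which $V$
increases.

\end{document}
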